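\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\stmt}[2]{\medskip\noindent{\it #1} #2.\quad}
\newcommand{\pf}{\smallskip\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\title{\LARGE \bf
Memoryless distributed acquisition of a satellite constellation from a common orbit at the centralized limits of time and propellant
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We show that memoryless nearest-neighbor feedback can acquire a satellite constellation with the resources of the best centralized plan. We assume identical satellites that start on a common circular orbit, share a clock, and measure their own motion and the relative states of their neighbors on a connected graph. We first prove an exact result for linear time-invariant models with a cyclic phase, including the Clohessy--Wiltshire equations. Whenever a central planner can meet a deadline, a thrust limit and a propellant budget per satellite, so can a sliding-mode law that depends on neither the graph nor the number of satellites. For the double-integrator model, with the final common drift rate left free, we then give an explicit law that has the best worst-case deadline under dispersed initial rates and bounded disturbances, and that also performs station-keeping. On a ring, the laws need no labels, and a planner gains nothing by reassigning slots. Finally, for unperturbed planar two-body dynamics and a deadline of $T$ orbital radians, we match the centralized limits within a factor $1+O(T^{-1}\log T)$, uniformly in the number of satellites, with terminal errors $O(T^{-2})$ that then decay exponentially. In a nominal areostationary example, the leading-order velocity increment is 1.3~m/s, against about 8~km/s for an earlier passivity-based design.
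\end{abstract}


\section{INTRODUCTION}

Satellites that share a launch must be spread around their orbit before they can serve as a constellation. This \textit{acquisition} maneuver is limited by a deadline, by the available thrust, and by the propellant that each satellite can spare for it. A planner who knows every state can trade these resources optimally, for example by linear programming \cite{LP}. When there are many satellites, or no ground stations, each satellite should instead act on what it sees of its neighbors. We ask how much time and propellant this restriction must cost.

The question is prompted by the work of Sin, Yin and Arcak \cite{SYA}, who use passivity to prove stability of an areostationary constellation under a distributed law. They check the thrust limit and the deadline by simulation, and note that their law optimizes neither time nor fuel. A port-Hamiltonian design appears in \cite{Vos}. In the simulations of \cite{Pippia}, a predictive controller that only senses its neighbors converges much more slowly than a centralized one. Minimum-time consensus, with or without a fuel budget, can be reached by first computing the meeting point through rounds of messages \cite{NB,Hu,Rautela}. For a quadratic cost, the optimal feedback couples every pair of agents \cite{Thunberg}. The closest result to ours is due to Cort\'es \cite{Cortes}: the sign of the Laplacian brings \textit{single} integrators to their midrange in minimum time. We know of no counterpart for agents with inertia.

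In this paper, we prove that for a start from a common orbit the restriction need cost nothing. Theorem~1 and Corollary~1 establish this exactly for linear agents of any order with a cyclic coordinate, using no controller memory and no relayed data. Theorem~2 treats dispersed rates and disturbances in the double-integrator model. Theorem~3 gives asymptotically matching upper and lower bounds for the nonlinear planar two-body problem. Throughout, propellant is measured on the satellite that spends the most.

We apply the flow of \cite{Cortes} to a predicted final phase, an analogue of the zero-effort miss in guidance \cite{BH}. As in other decentralized schemes \cite{SA}, the plant itself then carries the information. The main difficulty is that reaching agreement disturbs the remaining states, while the extreme satellites have no thrust or propellant to spare. We show that the disturbance each satellite suffers is at most a small multiple of its own spare authority.

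\subsection{Preliminaries}

For $p\in\mathbb{R}^N$ let $\osc p=\max_i p_i-\min_i p_i$. Let $L$ be the Laplacian of a connected undirected graph on $N\ge2$ nodes, so that $(Lp)_i=\sum_{j\sim i}(p_i-p_j)$. Let $H=NL^\dagger$ and $\Gamma=\max_{ij}H_{ij}-\min_{ij}H_{ij}$. The entries of the pseudoinverse $L^\dagger$ are bounded in modulus by the largest effective resistance, so $\Gamma<2N^2$. We write $|\cdot|$ for the Euclidean norm. We often use the fact that the maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of each function that attains it.

\stmt{Definition}{1} A measurable signal $\sigma(t)\in[-1,1]^N$ is a \textit{sign feedback} for $p(t)$ with tolerance $\eta\ge0$ if $\sigma_i=\sgn(Lp)_i$ whenever $|(Lp)_i|>\eta$.

\medskip
We take $\eta=0$ unless stated otherwise. The closed loops below are then differential inclusions with convex, compact, upper semicontinuous right-hand sides. Solutions exist \cite{Filippov}, and our statements hold for all of them. A positive $\eta$ covers boundary layers and errors in $Lp$. The case $\eta=0$ of the next lemma is essentially in \cite{Cortes}.

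\stmt{Lemma}{1} Let $\dot p=-\rho(t)\sigma$, where $\rho\ge0$ is integrable and $\sigma$ is a sign feedback for $p$ with tolerance $\eta$. Then
\begin{align}\label{eq:agree}
\osc p(t)\le\Big(\osc p(0)-2\int_0^t\rho\Big)^{+}+\Gamma\eta .
\end{align}

\pf Fix $\eta'>\eta$ and let $M=\max_{i,j}(p_i-p_j+\eta'H_{ij})$. If $M>\eta'\max H$, a maximizing pair has $i\ne j$, so $(LH)_{ij}=(LH)_{ji}=-1$. Maximality in the first index gives $(Lp)_i\ge\eta'$, and maximality in the second gives $(Lp)_j\le-\eta'$. Hence $\dot M=-2\rho$ at almost all such times, and
\[
M(t)\le\Big(\osc p(0)-2\int_0^t\rho\Big)^{+}+\eta'\max H .
\]
Since $\osc p\le M-\eta'\min H$, we conclude by letting $\eta'\downarrow\eta$. \done


\section{SYSTEM DYNAMICS}

We describe the motion of one satellite at three levels of detail, and then specify the information available to it.

\subsection{Satellite Model}

We choose units in which the gravitational parameter and the radius and angular velocity of the desired orbit equal one. Omitting the satellite index, the planar model of \cite{SYA} is
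\begin{subequations}\label{eq:kepler}
\begin{align}
\dot r&=v, & \dot v&=r\omega^2-r^{-2}+\tau_r,\\
\dot\theta&=\omega, & \dot\omega&=(\tau_\theta-2v\omega)/r,
\end{align}
\end{subequations}
where $\tau=(\tau_r,\tau_\theta)$ is the thrust per unit mass. We measure propellant by the velocity increment $\int|\tau|\,dt$.

The angle $\theta$ does not appear on the right-hand side. Linearizing about the desired orbit, for arbitrarily large phase errors, gives the cylindrical Clohessy--Wiltshire equations. These have the form
\begin{align}\label{eq:linear}
\dot x=c^\top y,\qquad \dot y=Ay+Bu,
\end{align}
where $x\in\mathbb{R}$ is the phase error, $y$ collects the other deviations, and $u$ is the input. We allow arbitrary $A$, $B$, $c$ of any dimensions, and say that an agent is \textit{at rest} when $y=0$. Averaging over the orbit leads to the \textit{phasing model}
\begin{align}\label{eq:phasing}
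\dot x=y,\qquad \dot y=u+d,
\end{align}
with $u=-3\tau_\theta$ and a disturbance $d$.

\subsection{Interconnections}

The satellites are the nodes of a connected graph. For an equally spaced constellation, we number them in their initial cyclic order, with $\theta_1\le\dots\le\theta_N\le\theta_1+2\pi$. The phase errors are $\theta_i-t-2\pi i/N$. Half their initial oscillation is the \textit{half-spread}, which is less than $\pi$.

\stmt{Definition}{2} A \textit{memoryless distributed law} determines $u_i(t)$ from $t$, $y_i(t)$ and the current relative states $(x_j-x_i,\,y_j-y_i)$ of the neighbors $j\sim i$. A \textit{specification} $(T,a,F)$ consists of a deadline $T$ and the limits $|u_i(t)|\le a$ and $\int_0^T|u_i|\,dt\le F$ for every $i$. For \eqref{eq:kepler}, the limits apply to $\tau_i$.

\medskip
Our laws use the phases only through $Lx$. On a ring, $(Lx)_i$ is the gap behind satellite $i$ minus the gap ahead of it, because the offsets $2\pi/N$ cancel. The satellites then need neither labels nor the value of $N$. The next lemma shows that a planner cannot do better by reassigning slots.

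\stmt{Lemma}{2} Let the half-spread be $R$. Suppose that after angular displacements $D_1,\dots,D_N$ each satellite is within $\epsilon$ of its own vertex of some regular $N$-gon. Then $\osc D\ge2R-2\epsilon$.

\pf Extend the initial angles by $\theta_{i+N}=\theta_i+2\pi$. For $i<j$, satellites $i,\dots,j$ are assigned distinct points of a lattice of step $2\pi/N$, all in $[\theta_i+\min D-\epsilon,\ \theta_j+\max D+\epsilon]$. Thus $2\pi(j-i)/N\le\theta_j-\theta_i+\osc D+2\epsilon$. By periodicity, this bounds every difference of two initial phase errors by $\osc D+2\epsilon$. \done


\section{CONTROL STRATEGY}

A \textit{reference maneuver} is a solution $(X,Y)$ of \eqref{eq:linear}, with input $U$, from $(R,0)$ at time $0$ to $(0,0)$ at time $T$, where $R>0$. We assume that $U$ is piecewise analytic: there are finitely many pieces, and on each it extends analytically past the endpoints. Every satellite applies a scalar multiple of the reference input,
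\begin{align}\label{eq:mod}
u_i(t)=\sigma_i(t)U(t).
\end{align}
A coordination law chooses $\sigma_i$ on an initial interval $[0,t_1]$, and an internal feedback chooses it afterwards. In constructing them we assume $Y(t)\neq0$ for $0<t<T$. The proof of Theorem~1 removes this assumption.

\subsection{Internal Feedback Control}

Let $z=e^{-At}y$, $Z=e^{-At}Y$ and $b=e^{-At}BU$. For an agent that starts at rest, \eqref{eq:mod} gives
\begin{align}\label{eq:z}
\dot z=\sigma b,\qquad x(T)=x(0)+\int_0^T\sigma\beta\,dt,
\end{align}
where $\beta(t)=c^\top\big(\int_t^Te^{As}ds\big)b(t)$. Taking $\sigma\equiv1$ shows that $\int_0^T\beta=-R$.

By analyticity, $b/|b|$ has a limit $\psi$ as $t\downarrow0$. Fix $t_2\in(0,T)$ inside the first analytic piece such that
\begin{align}\label{eq:cone}
\psi^\top b\ge|b|/2>0\quad\text{on }(0,t_2].
\end{align}
The values of $b$ span the same subspace $S$ on every subinterval of $(0,t_2]$. Let $S_0=S\cap\psi^\perp$. On $(0,t_2]$ we split $z\in S$ as
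\[
z=qZ+w,\qquad q=\frac{\psi^\top z}{\psi^\top Z},\qquad w\in S_0 .
\]
The function $E=Z/(\psi^\top Z)$ is analytic on $[0,t_2]$, since numerator and denominator have the same leading order at $0$. With $\tilde b=(\psi^\top Z)\dot E$, we obtain
\begin{align}\label{eq:qw}
\dot q=(\sigma-q)\frac{\psi^\top b}{\psi^\top Z},\qquad \dot w=(\sigma-q)\,\tilde b .
\end{align}
The values of $\tilde b$ lie in $S_0$ and span it on every subinterval. Indeed, if $\nu^\top\tilde b=0$ on an interval, then $\nu^\top E$ equals a constant $k$ there. Hence $(\nu-k\psi)^\top Z=0$, and so $(\nu-k\psi)^\top b=0$, on that interval. This gives $\nu-k\psi\perp S$ and $\nu\perp S_0$.

Consequently, the Gramian $W(t)=\int_t^{t_2}\tilde b\,\tilde b^\top$ is invertible on $S_0$ for $t<t_2$. For $0<t_1\le t_2/2$ we use the feedback
\begin{align}\label{eq:internal}
\sigma=\begin{cases}q-\tilde b^\top W^\dagger w, & t_1<t<t_2,\\ Z^\top z/|Z|^2, & t_2\le t<T.\end{cases}
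\end{align}
Let $q_1,w_1$ denote the values at $t_1$. On $(t_1,t_2)$ the vector $\nu=W^\dagger w$ is constant, so $w(t_2)=0$. Since $W(t_1)\succeq W(t_2/2)$, we have $|\nu|\le\|W(t_2/2)^\dagger\|\,|w_1|$. Moreover, $\sigma-q=-\tilde b^\top\nu$ and $\dot q=-(\psi^\top b)\dot E^\top\nu$ have coefficients that are bounded on $[0,t_2]$. After $t_2$ we have $z=q(t_2)Z$ and $\sigma=q(t_2)$. In summary, the agent is at rest at time $T$, and
\begin{align}\label{eq:chi}
\sigma(t)=q_1+\chi(t)^\top w_1,\quad |\chi(t)|\le C_1,\quad t_1<t<T,
\end{align}
where $C_1$ does not depend on $t_1$.

For the nonlinear model \eqref{eq:kepler}, we instead use an inner loop that produces the phasing model exactly. Set $\tau_r=0$, let $f=r\omega^2-r^{-2}$, and define, for satellite $i$,
\begin{subequations}\label{eq:xy}
\begin{align}
x&=\theta-t-2\pi i/N-2v-3(r-1),\\
y&=\omega-1-2f-3v .
\end{align}
\end{subequations}
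Then $\dot v=f$, $\dot x=y$ and $\dot f=2\omega\tau_\theta+v(2r^{-3}-3\omega^2)$. Differentiating $y$ shows that the thrust law
\begin{align}\label{eq:thrust}
\tau_\theta=\frac{v\,(6\omega^2-2\omega r^{-1}-4r^{-3})-3f-u}{4\omega-r^{-1}}
\end{align}
yields $\dot y=u$. Unlike the inner loop of \cite{SYA}, it lets the radius follow the drift rate.

\subsection{Constellation Coordination Control}

We now predict where \eqref{eq:internal} will bring an agent. Let $\varepsilon=\psi^\top Z(t_1)$ and $\gamma=\psi^\top b/\varepsilon$, which is a probability density on $[0,t_1]$. Then
\begin{align}\label{eq:q1}
q_1=\int_0^{t_1}\sigma\gamma,\qquad w_1=\int_0^{t_1}\sigma\,(b-\gamma Z(t_1)).
\end{align}
Substituting \eqref{eq:chi} and \eqref{eq:q1} into \eqref{eq:z} gives $x(T)=x(0)-\int_0^{t_1}\sigma\rho$, where
\begin{align}\label{eq:rho}
\rho=-\beta-\gamma\int_{t_1}^T\beta-m^\top(b-\gamma Z(t_1))
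\end{align}
and $m=\int_{t_1}^T\beta\chi$. For $t\le t_1$ we call
\begin{align}\label{eq:landing}
p(t)=x(0)-\int_0^t\sigma\rho=x(t)+\kappa(t)^\top y(t)
\end{align}
the \textit{landing point}. The second expression holds, with a gain $\kappa$ that does not depend on $\sigma$, for two reasons. First, $\rho+\beta$ is a fixed linear function of $b$, so $\int_0^t\sigma(\rho+\beta)$ is linear in $z(t)$. Second, $x(0)+\int_0^t\sigma\beta=x(t)+c^\top(\int_t^Te^{As}ds)z(t)$.

On $[0,t_1]$ we let $\sigma$ be a sign feedback for the landing points, that is,
\begin{align}\label{eq:coord}
u_i=U(t)\sgn\sum_{j\sim i}\big(x_i-x_j+\kappa(t)^\top(y_i-y_j)\big).
\end{align}

For the phasing model the construction is explicit. Take a duration $T'$ and times $0<t_1\le s\le T'/2$, and let $\alpha=R/(s(T'-s))$. The reference input is $U=-\alpha$ on $[0,s]$, $U=\alpha$ on $[T'-s,T']$, and zero elsewhere. The law is
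\begin{align}\label{eq:rest}
u_i=\begin{cases}-\alpha\sigma_i, & 0\le t\le t_1,\\ U y_i/Y, & t_1<t<T',\\ 0,& t\ge T',\end{cases}
\end{align}
where $\sigma$ is a sign feedback for $p=x+gy$ and $g(t)=t_1-t-X(t_1)/Y(t_1)>0$.


\section{OPTIMALITY ANALYSIS}

We first compare the distributed law with a central planner on linear models. We then add dispersion and disturbances, and finally treat the two-body dynamics.

\subsection{Linear Models}

\stmt{Theorem}{1} For every piecewise analytic reference maneuver of \eqref{eq:linear} there is a memoryless distributed law, independent of the graph and of $N$, with the following property. On every connected graph, if the agents start at rest with $\osc x(0)\le2R$, then at time $T$ they are at rest with $\osc x(T)=0$. Their inputs satisfy $u_i(t)=\sigma_i(t)U(t)$ with $|\sigma_i(t)|\le1$.

\pf Suppose first that $Y\ne0$ on $(0,T)$, and use \eqref{eq:internal} and \eqref{eq:coord}. Note that $\varepsilon\to0$ as $t_1\to0$. By \eqref{eq:cone}, $|b|\le2\varepsilon\gamma$ on $[0,t_1]$, so $|Z(t_1)|\le2\varepsilon$, $\beta=O(\varepsilon)\gamma$ and $\int_{t_1}^T\beta=-R+O(\varepsilon)$. The vector $m$ is bounded by \eqref{eq:chi}. Hence \eqref{eq:rho} gives
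\[
\rho=(R+O(\varepsilon))\,\gamma,\qquad\int_0^{t_1}\rho=R .
\]
Fix $t_1$ so small that $\rho\ge0$ and $4C_1\varepsilon\le1$. This choice depends only on the model and the reference. Since $x(T)=p(t_1)$, Lemma~1 gives, for any initial phases,
\begin{align}\label{eq:leg}
\osc x(T)\le(\osc x(0)-2R)^+ .
\end{align}

It remains to bound $\sigma$ after $t_1$. For each agent, $\sigma-q_1$ has mean zero with respect to $\gamma$, and $|\sigma|\le1$ on $[0,t_1]$. Its positive and negative parts thus have the same mean, which is at most $1-q_1$ and at most $1+q_1$. By \eqref{eq:q1},
\begin{align}\label{eq:slack}
|w_1|&=\Big|\int_0^{t_1}(\sigma-q_1)b\Big|\le2\varepsilon\int_0^{t_1}|\sigma-q_1|\gamma\nonumber\\
&\le4\varepsilon(1-|q_1|).
\end{align}
Therefore \eqref{eq:chi} gives $|\sigma|\le|q_1|+4C_1\varepsilon(1-|q_1|)\le1$.

In general, $Y$ is piecewise analytic, so $\{t:Y(t)\ne0\}$ consists of finitely many intervals. Let $X$ decrease by $R_k$ across the $k$th, so that $\sum_kR_k=R$. We apply the law above on each interval with $R_k\ne0$, replacing $U$ by $-U$ if $R_k<0$, and apply zero input at all other times. Each interval begins and ends at rest and satisfies \eqref{eq:leg} with $|R_k|$ in place of $R$. Since $\sum_k|R_k|\ge R$, the final oscillation is zero. \done

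Under a specification, analyticity is no restriction. We show this by the lexicographic method of \cite{Olech}.

\stmt{Lemma}{3} If a measurable input steers \eqref{eq:linear} from $(R,0)$ to $(0,0)$ within a specification $(T,a,F)$, then so does a piecewise analytic input.

\pf Consider measurable pairs $(U,\lambda)$ with $|U|\le\lambda\le a$. Map each to its contribution to the terminal state, together with $\int_0^T\lambda$. The image is compact and convex, so each of its points is a finite convex combination of extreme points. It suffices to realize every extreme point by a piecewise analytic pair. The corresponding convex combination then reproduces the image of $(U,|U|)$.

An extreme point is the unique lexicographic maximizer of a finite list of linear functionals. These have integrands $\phi_k(t)^\top U+l_k\lambda$, with $\phi_k$ analytic and $l_k$ constant, and can be maximized pointwise in the same order. If every $\phi_k$ vanishes identically, take $U=0$ and $\lambda$ constant. Otherwise let $\phi$ be the first that does not. The earlier functionals either fix $\lambda\in\{0,a\}$ or leave it free. For given $\lambda$, the next one forces $U=\lambda\phi/|\phi|$, and $\phi/|\phi|$ is piecewise analytic. If $\lambda$ is still free, this integrand and the later ones are $\lambda$ times piecewise analytic scalar functions. On each piece, we choose $\lambda\in\{0,a\}$ by the sign of the first such function that is not identically zero, or arbitrarily if there is none. This produces finitely many switches. \done

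\stmt{Corollary}{1} Fix the model \eqref{eq:linear} and a specification $(T,a,F)$. There is one memoryless distributed law with the following property, for every connected graph and every initial state at rest. If any inputs within the specification make the states of all agents equal at time $T$, then this law does so within the specification, and leaves the agents at rest.

\pf By compactness there is a largest $R^*\ge0$ such that $(R^*,0)$ can be steered to $(0,0)$ within the specification. Suppose that some inputs succeed. Take two agents with the largest and smallest initial phase. Half the difference of their trajectories goes from $(\frac12\osc x(0),0)$ to $(0,0)$, and its input meets the specification. Hence $\osc x(0)\le2R^*$. If $R^*=0$ we use zero input. Otherwise we apply Theorem~1 to the maneuver for $R^*$ given by Lemma~3. \done

The centralized and distributed trade-offs between deadline, thrust and propellant therefore coincide. By Lemma~2, this remains true for an equally spaced constellation if the planner may reassign slots: we apply the same argument to the satellites with the largest and smallest displacement.

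\subsection{Dispersion, Disturbances and Station-Keeping}

We now consider \eqref{eq:phasing} with $|d_i|\le\bar d$ and with initial states in the set
\begin{align}\label{eq:box}
\osc x(0)\le2R,\qquad\osc y(0)\le2V,
\end{align}
where $R>0$ and $V\ge0$. The goal is to equalize all states, with the common rate left free. For $\alpha>0$ define
\begin{align}\label{eq:Fstar}
Q=\alpha^2T^2-2\alpha TV-V^2-4\alpha R,\quad F^*=\alpha T-\sqrt Q .
\end{align}
If $Q\ge0$, then $V<F^*\le\alpha T$. Put $s_1=(F^*+V)/(2\alpha)$ and $s_2=(F^*-V)/(2\alpha)$. Let $U=-\alpha$ on $[0,s_1]$, $U=\alpha$ on $[T-s_2,T]$, and $U=0$ otherwise. We keep the coupling active at all times:
\begin{align}\label{eq:relative}
u_i=-(|U(t)|+\bar d)\sgn\big(L(x+g(t)y)\big)_i ,
\end{align}
with $g=\max\{T-t-s_2/2,\,(T-t)/2\}$ for $t<T$ and $g=1$ afterwards. This law uses relative measurements only.

\stmt{Theorem}{2} Consider \eqref{eq:phasing} on a connected graph.

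(a) If $Q<0$, no controller with $|u_i|\le\alpha+\bar d$ equalizes the states at time $T$ for all initial states \eqref{eq:box} and all disturbances. If $Q\ge0$ and $\bar d=0$, every controller with $|u_i|\le\alpha$ that does so has $\max_i\int_0^T|u_i|\ge F^*$ for some such initial state.

(b) If $Q\ge0$, then under \eqref{eq:relative} the states are equal for all $t\ge T$. Moreover, $|u_i|\le\alpha+\bar d$ and $\int_0^T|u_i|\le F^*+\bar dT$, and $|u_i|\le\bar d$ after $T$.

(c) In (b), on a ring with equal initial rates, every gap stays between the smallest and the largest initial gap. In particular, no satellite overtakes another.

\pf (a) Start two satellites at $\pm(R,V)$, and first let $\bar d=0$. Half the difference of their inputs, $\bar u$, must satisfy $\int\bar u=-V$ and $\int t\bar u=R$. With $F_0=\int|\bar u|\le\alpha T$, its positive and negative parts have integrals $(F_0\mp V)/2$. Placing the positive part as late and the negative part as early as possible gives
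\begin{align}\label{eq:pair}
R\le\frac{T(F_0-V)}{2}-\frac{F_0^2+V^2}{4\alpha}.
\end{align}
This says $(\alpha T-F_0)^2\le Q$, so $Q\ge0$ and $F_0\ge F^*$.

For $\bar d>0$, let $\mathcal Z$ be the compact, convex, symmetric set of states that can be steered to the origin in time $T$ with unit input bound. If $Q<0$, a linear functional separates $(R,V)$ from $\alpha\mathcal Z$. Let $\zeta$ maximize it on $\mathcal Z$. Opposite disturbances on the two satellites can act as a shift of $(R,V)$ by $\bar d\zeta$, and $(R,V)+\bar d\zeta\notin(\alpha+\bar d)\mathcal Z$.

(b) Let $\ddot X=U$ with $(X,\dot X)(0)=(R,V)$. Equality holds in \eqref{eq:pair} for this input, so $X=0$ from time $T$ on. Let $p=x+gy$, $P=\frac12\osc p$ and $\Xi=\frac12\osc x$. Since $\dot x=(p-x)/g$,
\begin{align}\label{eq:Xi}
\dot\Xi\le(P-\Xi)/g .
\end{align}
If $P>0$, some maximizer of $p$ has a strictly lower neighbor, so $(Lp)_i>0$ there, and the reverse holds at some minimizer. As $\dot p=(1+\dot g)y+g(u+d)$, we get
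\begin{align}\label{eq:P}
\dot P\le(1+\dot g)(P+\Xi)/g-g|U|
\end{align}
almost everywhere on $\{P>0\}$. Almost everywhere on $\{P=0\}$ we have $\dot P=0$.

On $[0,T-s_2]$ we have $\dot g=-1$. The function $\bar P=X+g\dot X$ has derivative $-g|U|$, vanishes at $T-s_2$, and satisfies $\bar P(0)\ge P(0)$. Hence $P\le\bar P$. Since $\dot X=(\bar P-X)/g$, \eqref{eq:Xi} gives $\Xi\le X$.

On $[T-s_2,T)$ we have $\dot g=-\frac12$, $X=2\alpha g^2$ and $\dot X=-X/g$. With $J=(\Xi-X)^+$, \eqref{eq:Xi} and \eqref{eq:P} give $\dot J\le P/g$ and $\dot P\le(P+J)/(2g)$. Both functions start at zero, so they remain zero by Gronwall's inequality. Thus $\osc x\le2X$ and $\osc y\le2X/g$, and both tend to zero as $t\to T$. After $T$, the same inequalities with $g=1$ keep $P=\Xi=0$. The input bounds are immediate from \eqref{eq:relative}.

(c) Let $G_i=p_{i+1}-p_i+2\pi/N$. For $t\le T-s_2$, unless all $G_i$ are equal, take a maximal run of consecutive minimal $G_i$. Its first satellite has $(Lp)_i>0$ and its last has $(Lp)_i<0$, so the sum of the run has derivative at least $2g|U|\ge0$. Hence $\min G$ does not decrease, and likewise $\max G$ does not increase. Afterwards all $G_i$ equal $2\pi/N$. Each true gap starts at $G_i(0)$ and relaxes toward $G_i$ at rate $1/g$, so it stays in the initial range. \done

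\subsection{Two-Body Dynamics}

Here $C$ denotes absolute constants. Let $h(t)=(1-t)e^{-t}$ for $t\ge0$, and let $\mathcal Fu=u-2h*u$. We first relate the physical thrust to $u$.

\stmt{Lemma}{4} Apply \eqref{eq:thrust} from $(r,v,\omega)=(1,0,1)$, with $u$ bounded and $\|u\|_1$ below an absolute constant. Then the solution exists for all time, and
\begin{align}
\|3\tau_\theta+\mathcal Fu\|_k&\le C\|u\|_1\|u\|_k,\quad k=1,\infty,\label{eq:filter}\\
|v(t)|+|f(t)|&\le C\int_0^te^{-(t-t')/2}|u(t')|\,dt' .\label{eq:decay}
\end{align}
Whenever $y=0$, we have $|r-1|+|\omega-1|\le C(|v|+|f|)$.

\pf While $\delta=|r-1|+|\omega-1|$ is small,
\begin{align*}
\tau_\theta&=-f-u/3+O(\delta)(|v|+|f|+|u|),\\
\dot f&=-v-2f-2u/3+O(\delta)(|v|+|f|+|u|),
\end{align*}
and $\dot v=f$. The linear part has the double eigenvalue $-1$, so Gronwall's inequality gives \eqref{eq:decay}. Hence the $L^k$ norms of $v$, $f$ and $\tau_\theta$ are at most $C\|u\|_k$. Integrating the equations for $r$ and $\omega$ gives $\delta\le C\|u\|_1$, so $\delta$ stays small. The linear part has the response $f=-\frac23h*u$, and treating the remainders as forcing gives \eqref{eq:filter}. Finally, $y=0$ means $\omega-1=2f+3v$, and then $r^3\omega^2=1+r^2f$ bounds $r-1$. \done

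Given $0<R\le\pi$, we call the constellation \textit{acquired} at time $T$ if each satellite is within $R/T^2$ of its own vertex of a regular $N$-gon and has $|r-1|+|v|+|\omega-1|\le R/T^2$. Define
\begin{align}\label{eq:reach}
\mathcal R=3\int_0^T\min\{at,\ a(T-t),\ F/2\}\,dt ,
\end{align}
and let $T'=T-3\log T$.

\stmt{Theorem}{3} There are absolute constants $C$ and $T_0$ such that the following holds for all $T\ge T_0$, all $a,F>0$, all $0<R\le\pi$ and every connected graph. Let the satellites obey \eqref{eq:kepler} and start on the desired orbit.

(a) If the half-spread is $R$, and any thrust histories within the specification $(T,a,F)$ acquire the constellation, then $R\le(1+C/T)\mathcal R$.

(b) If $R\le(1-CT^{-1}\log T)\mathcal R$, then the tangential thrust law \eqref{eq:thrust}, \eqref{eq:rest}, with parameters depending only on $(T,a,F,R)$, acquires every configuration of half-spread at most $R$ within the specification. The remaining errors then decay exponentially.

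(c) With $t_1=s\le T'/2$ and a sign feedback of tolerance $\eta$, the same law brings every such configuration to the desired orbit, exponentially after $T'$, with limiting phase errors of oscillation at most $\Gamma\eta$. It satisfies
\begin{align*}
\|\tau_i\|_\infty&\le(1+C/T)\,5\alpha/6,\\
\|\tau_i\|_1&\le(1+C/T)(2s+5)\,\alpha/3 .
\end{align*}

\pf Replacing $F$ by $\min\{F,aT\}$ does not change $\mathcal R$ or the admissible thrusts on $[0,T]$. We may thus assume that $s_0=F/(2a)\le T/2$, so that $\mathcal R=\frac32F(T-s_0)\ge\frac34FT$.

(a) If $F>10/T$, then $\mathcal R>\pi$ and there is nothing to prove. Otherwise consider the osculating mean motion $n$, eccentricity vector $e$ and mean longitude $\lambda$ of a satellite. These are smooth functions of the state near a circular orbit \cite{BC}, and $|\lambda-\theta|\le C|e|$. Without thrust, $n$ and $e$ are constant and $\dot\lambda=n$. With thrust, therefore, $|\dot n|+|\dot e|+|\dot\lambda-n|\le C|\tau|$, and the state stays within $CF$ of the desired orbit.

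More precisely, $n=(-2\mathcal E)^{3/2}$, where the energy $\mathcal E$ changes at the rate $v\tau_r+r\omega\tau_\theta$. Hence $|\dot n|\le3(1+CF)|\tau|$. Since $n(0)=1$ and $|n(T)-1|\le CR/T^2$,
\[
|n(t)-1|\le3(1+CF)\min\{at,a(T-t),F/2\}+CR/T^2 .
\]
Integrating gives
\[
|\theta(T)-\theta(0)-T|\le(1+CF)\mathcal R+CF+CR/T .
\]
By Lemma~2, the left-hand side is at least $R-R/T^2$ for some satellite. The claim follows from $F\le10/T$ and $F\le4\mathcal R/(3T)$.

For (b) and (c), we first analyze \eqref{eq:rest}. On $[0,t_1]$ we have $\dot p=-\alpha g\sigma$. The function $X+gY$ has derivative $-\alpha g$ and goes from $R$ to $0$, so $\int_0^{t_1}\alpha g=R$. Afterwards $u_i=q_iU$, with $q_i=y_i(t_1)/Y(t_1)\in[-1,1]$. Hence $y_i(T')=0$ and $x_i(T')=p_i(t_1)$, and Lemma~1 gives $\osc x(T')\le\Gamma\eta$. Also $\|u_i\|_1\le2\alpha s\le4R/T'$, so Lemma~4 applies. For $t\ge T'$, it shows that $r_i-1$, $v_i$, $\omega_i-1$ and the difference between $x_i$ and the true phase error are all at most
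\begin{align}\label{eq:tail}
C\alpha e^{-(t-T')/2}.
\end{align}

(b) Let $\ell=3\log T$, $s=\min\{\max\{s_0,\ell\},T'/2\}$ and $t_1=1/T$. Then $s\ge\ell$, $s\ge s_0(1-\ell/T)$ and $T'-s\ge(T-s_0)(1-4\ell/T)$. If the constant in the hypothesis is large enough, it follows that
\begin{align}\label{eq:margin}
2\alpha s\le3F(1-\ell/T),\qquad\alpha\le3a(1-\ell/T).
\end{align}
Let $\varphi(t)=te^{-t}$ for $t\ge0$ and $\varphi(t)=0$ otherwise. The response of $\mathcal F$ to a unit pulse on $[0,s]$ is
\[
\Phi=\mathbf 1_{[0,s]}-2\varphi+2\varphi(\cdot-s).
\]
It lies in $[0,1]$ on $[0,s]$, lies in $[-2\varphi(t),1]$ for $t>s$, and has integral $s$. Thus $\|\Phi\|_1\le s+4(1+s)e^{-s}$. Since $\mathcal FU$ is $\alpha$ times the difference of two translates of $\Phi$,
\[
\|\mathcal FU\|_\infty\le\alpha(1+2se^{-s}),\qquad\|\mathcal FU\|_1\le2\alpha\|\Phi\|_1 .
\]
The function $u_i-q_iU$ is supported on $[0,t_1]$ and bounded by $2\alpha$, while $|u_i|\le\alpha$, $\|h\|_\infty=1$ and $\|h\|_1=2/e$. It therefore increases these two bounds by at most $4\alpha t_1$ and $5\alpha t_1$. With \eqref{eq:filter}, we obtain
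\[
3\|\tau_i\|_\infty\le\alpha(1+C/T),\qquad3\|\tau_i\|_1\le2\alpha s(1+C/T).
\]
By \eqref{eq:margin}, the specification is met for large $T$. Since $\alpha\le2R/T'$, the bound \eqref{eq:tail} at time $T$ is at most $CRT^{-5/2}$, so the constellation is acquired.

(c) We have $\|\mathcal Fu\|_\infty\le(1+4/e)\alpha<5\alpha/2$. The input consists of two burns of length $s$, and we estimate each one, $\hat u$, separately. At frequency $\nu$, $\mathcal F$ has gain $|1-\nu^2|/(1+\nu^2)\le1$. By the Cauchy--Schwarz and Parseval relations, the integral of $|\mathcal F\hat u|$ over the burn is at most $\sqrt s\,\|\hat u\|_2\le\alpha s$. Its integral after the burn is at most $2\alpha\int_0^\infty t|h|=2(6/e-1)\alpha<5\alpha/2$. Now apply \eqref{eq:filter} and \eqref{eq:tail}. \done

The quantity $\mathcal R$ is homogeneous of degree one in $(a,F)$. So whenever a planner succeeds, the distributed law succeeds with limits larger by a factor $1+O(T^{-1}\log T)$. The short agreement interval in (b) requires a rate gain $g$ of order up to $T^3$. The choice in (c) has $g\le T$, and pays for it mainly in peak thrust.


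\section{EXAMPLE}

We take the mission of \cite{SYA}: $N=10$ satellites of 100~kg are to be spread along the areostationary orbit in 355 sols. We use its nominal version, in which the satellites start together on that orbit and the moons are absent. The units of velocity and acceleration are 1448~m/s and 0.1026~m/s$^2$, and $R=0.9\pi$, $T\approx2234$.

We use the law of Theorem~3(c) with burns of length $s=75$, or about 12 sols, so that $\alpha\approx1.77\times10^{-5}$. Suppose that each landing point reaches the neighbors with a delay of at most $t_d$, and that initial values are used until then. Since $|\dot p_j|\le\alpha T$ and each satellite has at most two neighbors, the delayed law is a sign feedback with tolerance $\eta=2\alpha Tt_d$. The light time between adjacent slots is 0.042~s, or $t_d\approx3\times10^{-6}$.


\section{RESULTS}

The figures below evaluate the preceding bounds to leading order, omitting the factors $1+O(1/T)$. They are not simulation results.

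By Theorem~3(a), any planner must spend $2R/(3T)$, or 1.22~m/s, on some satellite. By Theorem~3(c), the distributed law spends at most 1.32~m/s on each, with a peak thrust of about 0.15~mN. The available thrust is 100~mN. The delay leaves a limiting spacing error of at most $\Gamma\eta$, which is about $0.003^\circ$.

For comparison, the inner loop of \cite{SYA} holds $r\equiv1$ from this initial state. By \eqref{eq:kepler} this requires $\tau_r=1-\omega^2$. By Lemma~2, some satellite must move through an angle $R$ in the rotating frame, and so spends
\[
\int|1-\omega^2|\,dt\ge(1+\inf\omega)R
\]
for prograde motion. For $\omega$ near one, this is about $2R$, or 8.2~km/s, whatever the gains and the deadline. It exceeds the optimum by a factor of about $3T\approx6700$. This accounts for the dominance of radial thrust reported in \cite{SYA}.


\section{CONCLUSION}

We have shown that, from a common orbit, memoryless nearest-neighbor feedback attains the centralized limits on deadline, thrust and propellant per satellite. The result is exact for linear models with a cyclic phase, where it rests on the estimate \eqref{eq:slack}. For planar two-body motion, it holds asymptotically for long deadlines and uniformly in the size of the constellation. For the phasing model, a purely relative law also attains the best worst-case deadline under dispersion and disturbances, and keeps the constellation afterwards.

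The exact statements assume ideal sliding and exact measurements, and some gains grow without bound at scheduled times although the inputs remain bounded. Errors and delays are covered only in the coordination signal, through Lemma~1 and Theorem~3(c). We have not proved optimality for each individual initial state with dispersed rates, or for the total propellant of the fleet. Those questions, and the extension of Theorem~3 to perturbed and non-planar motion, are left for future work.


\end{document}
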